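# The Exact VC-dimension of Boolean Functions of Bounded Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternation of a Boolean function is the largest number of times its value changes along a chain of the hypercube. We show that for all $0\le k\le n$, the family of $n$-variable functions with alternation at most $k$ has VC-dimension exactly one more than the sum of the $k$ largest binomial coefficients. Roy and Sarma had determined this quantity up to a constant factor. Our proof describes all shattered sets, and works in every finite poset with a least element. We further show that the logarithm of the size of the family, and hence its Littlestone dimension, exceeds the VC-dimension by only $O(2^n/n^{3/2})$, uniformly in $k$. As an application, we find the exact VC-dimension of all $r$-fold unions of these families.

## 1 Introduction

The Vapnik–Chervonenkis dimension measures how many points a family of functions can label freely. A family $\mathcal F$ of functions $U\to\{0,1\}$ *shatters* $S\subseteq U$ if every $g:S\to\{0,1\}$ is the restriction of a member of $\mathcal F$. The largest size of a shattered set is $\mathsf{VC}(\mathcal F)$. It governs the number of samples needed to PAC learn $\mathcal F$ [4, 7].

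Its counterpart in online learning is the Littlestone dimension $\mathsf{Ldim}(\mathcal F)$, the optimal worst-case number of mistakes of a deterministic learner. With logarithms to base 2, one always has $\mathsf{VC}(\mathcal F)\le\mathsf{Ldim}(\mathcal F)\le\log|\mathcal F|$ [13].

For $U=\{0,1\}^n$, exact VC-dimensions are known for a few natural families, such as monomials [16]. For the family $\mathcal M$ of monotone functions the value is $W:=\binom{n}{\lfloor n/2\rfloor}$ [18].

Alternation interpolates between monotone and arbitrary functions. Order $\{0,1\}^n$ coordinatewise, and let $\mathsf{alt}(f)$ be the largest number of changes of value of $f$ along a chain. Put $\mathcal F_k=\{f\mid\mathsf{alt}(f)\le k\}$. Learning and testing these functions are studied in [2, 3, 5]. Roy and Sarma [19] studied their VC-dimension. They obtained $\mathsf{VC}(\mathcal F_1)=W+1$ and $\mathsf{VC}(\mathcal F_k)=O(kW)$, which is the right order for $k\le\sqrt n$.

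Write
$$\Sigma(n,k)=\sum_{i=\lfloor (n-k)/2\rfloor+1}^{\lfloor (n+k)/2\rfloor}\binom ni$$
for the sum of the $k$ largest binomial coefficients. Thus $\Sigma(n,0)=0$, and $\Sigma(n,k)=2^n$ for $k>n$.

**Our Results:**

- **Exact VC-dimension for every alternation** (Theorem 1). For all $0\le k\le n$,
$$\mathsf{VC}(\mathcal F_k)=\Sigma(n,k)+1 .$$
A set is shattered precisely when deleting at most one of its points destroys all its chains of $k+1$ points. This also corrects the explicit lower bound stated in [19] (see Remark 1).

- **A matching bound on the number of functions** (Theorem 2). Uniformly in $k$, we have $\log|\mathcal F_k|=\Sigma(n,k)+O(W/n)$. Hence the VC-dimension, the Littlestone dimension and $\log|\mathcal F_k|$ agree up to an $O(1/n)$ fraction of the middle layer.

- **Application to unions** (Theorem 3). We determine the VC-dimension of the $r$-fold union of $\mathcal F_k$ for all $r$ and $k$, whether or not the unions are required to be disjoint. The case $k=2$, $r=O(\sqrt n)$ was known up to a constant factor [19]. We also give exact values for any fixed Boolean combination of monotone functions, and for circuits with $t$ negations.

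The upper bound in [19] is also a counting bound. It writes a function as a parity of monotone functions and applies the Kleitman–Markowsky estimate for $|\mathcal M|$ [11]. With Korshunov's sharper estimate [12], that argument gives our second result for bounded $k$. However, it can never give less than $kW$, which is too large by a constant factor when $k=\Theta(\sqrt n)$.

To treat all $k$ at once we use entropy, as Pippenger [17] and Kahn [10] did for $|\mathcal M|$. In particular, we follow Kahn in applying Shearer's inequality to neighbourhoods between consecutive layers. We charge the entropy to the increments of a height function. A related charging is used by Ashkenazi [1] to count antichains in grids.

## 2 VC-dimension of $k$-monotone functions

We begin with a one-sided version of the problem, which supplies the tools for the later sections. Let $P$ be a finite poset. The *height* $\mathsf{ht}(S)$ of $S\subseteq P$ is the number of points in a longest chain of $S$. Let $w_k(P)$ be the largest size of a subset of height at most $k$. Erdős [9] proved that
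$$w_k(\{0,1\}^n)=\Sigma(n,k).$$

A chain $x_1\prec\dots\prec x_r$ is *alternating* for $f$ if $f(x_i)\ne f(x_{i+1})$ for all $i<r$. Its *type* is $f(x_1)$. As in [5], $f$ is *$k$-monotone* if it has no alternating chain of type 1 with $k+1$ points. Let $\mathcal M_k$ be the family of these functions and $\neg\mathcal M_k$ the family of their negations. Thus $\mathcal M_1=\mathcal M$.

For $A\subseteq P$ and $x\in P$, define
$$m_A(x)=\mathsf{ht}\{y\in A\mid y\prec x\},\qquad h_A(x)=\mathsf{ht}\{y\in A\mid y\preceq x\},\qquad f_A=h_A \bmod 2 .$$
Then $h_A=m_A+\mathbf 1_A$, and $h_A$ is order-preserving. Writing a function as the parity of an order-preserving map is the idea behind the decomposition in [3]. We need the following bijective form of it.

**Lemma 1.**

1. *For every $S\subseteq P$ and $g:S\to\{0,1\}$, exactly one $A\subseteq S$ satisfies $f_A|_S=g$.*
2. *If $a_1\prec\dots\prec a_r$ is a longest chain of $A$, then $h_A(a_j)=j$ for all $j$.*
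3. *$f_A\in\mathcal M_k$ if and only if $\mathsf{ht}(A)\le k$.*

*Proof.* (1) Decide membership in $A$ along a linear extension of $S$. When $x$ is reached, $m_A(x)$ is already determined. Exactly one value of $\mathbf 1_A(x)$ then gives $f_A(x)=g(x)$.

(2) Clearly $h_A(a_j)\ge j$. If $A$ had a chain of more than $j$ points all $\preceq a_j$, appending $a_{j+1},\dots,a_r$ would give a chain of more than $r$ points.

(3) On an alternating chain of type 1 for $f_A$, the function $h_A$ starts at a positive value and strictly increases. So such a chain has at most $\mathsf{ht}(A)$ points. By (2), a longest chain of a nonempty $A$ is itself alternating of type 1. ∎

Taking $S=P$, we see that every $f\in\mathcal M_k$ equals $h\bmod 2$ for an order-preserving $h:P\to\{0,\dots,k\}$.

A family is *shattering extremal* if the number of sets it shatters equals the number of its members.

**Proposition 1.** *$\mathcal M_k$ shatters exactly the sets of height at most $k$, and $A\mapsto f_A$ is a bijection from these sets onto $\mathcal M_k$. Hence $\mathcal M_k$ is shattering extremal and $\mathsf{VC}(\mathcal M_k)=w_k(P)$.*

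*Proof.* A chain of $k+1$ points cannot receive the labels $1,0,1,\dots$ from a member of $\mathcal M_k$. If $\mathsf{ht}(S)\le k$, then by Lemma 1 every labelling of $S$ is realized by some $f_A$ with $A\subseteq S$, and this $f_A$ lies in $\mathcal M_k$. The bijection follows from parts (1) and (3) with $S=P$. ∎

The value of $\mathsf{VC}(\mathcal M_k)$ can also be read off from the result of Canonne et al. [5] that a $k$-monotone function on a subset of $P$ extends to one on $P$.

## 3 Exact VC-dimension in terms of alt(f)

Now suppose that $P$ has a least element $\hat 0$. Define $\mathcal F_k$ on $P$ as before. Equivalently, it consists of the functions with no alternating chain of $k+2$ points. We use the following form of the characterization of alternation in [3].

**Lemma 2.** *$\mathcal F_k=\mathcal M_k\cup\neg\mathcal M_k$. Moreover, if $f\in\mathcal F_k$ and $f(\hat0)=0$, then $f\in\mathcal M_k$.*

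*Proof.* An alternating chain of $k+2$ points contains alternating chains of $k+1$ points of both types. This gives $\mathcal M_k\cup\neg\mathcal M_k\subseteq\mathcal F_k$.

Let $f\in\mathcal F_k$. If $f(\hat0)=0$, then $\hat 0$ can be prepended to any alternating chain of type 1, so $f\in\mathcal M_k$. If $f(\hat0)=1$, apply this to $\neg f$. ∎

In general, the union of two families of VC-dimension $d$ can have VC-dimension $2d+1$. Here the second family contributes only one point.

**Theorem 1.** *Let $P$ be a finite poset with a least element, and let $k\ge0$. Then $\mathcal F_k$ shatters $S\subseteq P$ if and only if deleting at most one point from $S$ leaves a set of height at most $k$. Consequently,*
$$\mathsf{VC}(\mathcal F_k)=\min\{|P|,\ w_k(P)+1\}.$$
*In particular, on $\{0,1\}^n$ we have $\mathsf{VC}(\mathcal F_k)=\Sigma(n,k)+1$ for all $0\le k\le n$.*

*Proof.* **Lower Bound:** Sets of height at most $k$ are shattered by Proposition 1. So suppose that $\mathsf{ht}(S)=k+1$ and $\mathsf{ht}(S\setminus\{v\})\le k$, and let $g:S\to\{0,1\}$. By Lemma 1(1), there are $A,A'\subseteq S$ with
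$$f_A|_S=g,\qquad f_{A'}|_S=\neg g .$$
If $\mathsf{ht}(A)\le k$, then $f_A\in\mathcal F_k$ realizes $g$. If $\mathsf{ht}(A')\le k$, then $\neg f_{A'}\in\mathcal F_k$ realizes $g$.

Otherwise there are chains $C\subseteq A$ and $C'\subseteq A'$ with $k+1$ points each. Both contain $v$, and both are longest chains of $S$. By Lemma 1(2) applied to $S$, the point $v$ has the same position $j=h_S(v)$ in both. By Lemma 1(2) applied to $A$ and to $A'$, we get $h_A(v)=j=h_{A'}(v)$. Hence $g(v)=\neg g(v)$, a contradiction. So $S$ is shattered.

**Upper Bound:** We first exclude two configurations. For $k=1$ they are the triplet and parallel chains of [19].

**Lemma 3.** *A set shattered by $\mathcal F_k$ contains neither of the following.*

1. ***Long chain:*** *a chain of $k+2$ points.*
2. ***Disjoint chains:*** *two disjoint chains of $k+1$ points each.*

*Proof.* The alternating labelling of a long chain has no extension in $\mathcal F_k$. Given disjoint chains, label one $1,0,1,\dots$ and the other $0,1,0,\dots$. An extension of this labelling lies in neither $\mathcal M_k$ nor $\neg\mathcal M_k$, so by Lemma 2 it is not in $\mathcal F_k$. ∎

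Let $S$ be shattered. Then $\mathsf{ht}(S)\le k+1$, and we may assume equality. Partition $S$ into the sets
$$S_j=\{x\in S\mid h_S(x)=j\},\qquad 1\le j\le k+1 .$$
Form a directed graph on $S$ with an arc from $x\in S_j$ to $y\in S_{j+1}$ whenever $x\prec y$. Every path from $S_1$ to $S_{k+1}$ is a chain of $k+1$ points. By Lemma 1(2), every chain of $k+1$ points in $S$ is such a path.

Menger's theorem [15] says that the largest number of pairwise vertex-disjoint paths from one vertex set to another equals the least number of vertices meeting all such paths. By Lemma 3, no two of our paths are disjoint. So a single point $v$ lies on all of them, and $\mathsf{ht}(S\setminus\{v\})\le k$.

This proves the characterization, and the formula for $\mathsf{VC}(\mathcal F_k)$ follows. For the hypercube, use Erdős's theorem and note that $\Sigma(n,k)<2^n$ when $k\le n$. ∎

*Remark 1.* Theorem 3 of [19] states the lower bound $\sum_{i=(n-k)/2}^{(n+k)/2}\binom ni$. When $n-k$ is even, this sum is $\Sigma(n,k+1)$, which is too large for $2\le k\le n-2$. For $n=4$ and $k=2$ it is 14, whereas the VC-dimension is 11. The construction there extends a labelling of $k+1$ layers by zeros, and this can add two changes of value. The order of magnitude obtained in [19] is unaffected.

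*Remark 2.* Extremality does not pass from $\mathcal M_k$ to $\mathcal F_k$, although Proposition 2 of [19] asserts it for $\mathcal F_1$. For $n=2$, the family $\mathcal F_1$ has 10 members, and by Theorem 1 it shatters 13 sets.

## 4 Bounds for the number of functions in terms of alt(f)

From here on, $P=\{0,1\}^n$. We show that the upper bound of Theorem 1 survives, up to a lower-order term, when the VC-dimension is replaced by $\log|\mathcal F_k|$.

**Theorem 2.** *There is an absolute constant $c$ such that for all $1\le k\le n$,*
$$\Sigma(n,k)+1\le\mathsf{Ldim}(\mathcal F_k)\le\log|\mathcal F_k|\le\Sigma(n,k)+\frac{cW}{n}.$$
*If $n-k$ is odd, the last term can be replaced by $c\,2^{-k/20}\,W/n$.*

By Lemma 2, $|\mathcal F_k|\le2|\mathcal M_k|$. By Proposition 1, $|\mathcal M_k|$ is the number of sets of height at most $k$, so we count these sets. Let $L_i$ be the layer of points with $i$ ones, and let $N_i=\binom ni$. Put $d_i=i+1$ for $i<n$, and $d_n=1$.

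**Lemma 4.** *For every $\lambda\ge0$,*
$$\log|\mathcal M_k|\le\lambda k+\sum_{i=0}^n\frac{N_i}{d_i}\log\left(1+2^{d_i(1-\lambda/N_i)}\right).$$

*Proof.* We use two facts about the entropy $H$.

- *Shearer's inequality* [6]. If every coordinate of a random vector $X$ lies in exactly $e$ of the index sets $I_1,\dots,I_p$, then $H(X)\le\frac1e\sum_jH(X_{I_j})$.
- *Gibbs' inequality.* If $X$ takes values in a finite set $\Omega$ and $\phi:\Omega\to\mathbb R$, then $H(X)\le\mathbb E\,\phi(X)+\log\sum_{\omega\in\Omega}2^{-\phi(\omega)}$.

Let $A$ be a uniformly random subset of $\{0,1\}^n$ of height at most $k$. Write $m=m_A$, and let $A_{<i}$ be the part of $A$ in the layers below $L_i$. Add a point $\top$ above the whole cube, and set $L_{n+1}=\{\top\}$ and $N_{n+1}=1$. Then $m(\top)=\mathsf{ht}(A)$. Define
$$\mu_i=\frac1{N_i}\sum_{x\in L_i}\mathbb E\,m(x).$$
We have $\mu_0=0$ and $\mu_{n+1}\le k$.

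Fix $0\le i\le n$, and write $d=d_i$ and $\theta=2^{-\lambda/N_i}\in(0,1]$. For $x\in L_{i+1}$, let $\Gamma(x)$ be the set of the $d$ points of $L_i$ below $x$. A chain strictly below $x$ lies weakly below some point of $\Gamma(x)$, so
$$m(x)=\max_{y\in\Gamma(x)}\big(m(y)+\mathbf 1_A(y)\big).\tag{1}$$

**Claim.** *For every $x\in L_{i+1}$,*
$$H\big(A\cap\Gamma(x)\mid A_{<i}\big)\le\frac{\lambda}{N_i}\sum_{y\in\Gamma(x)}\mathbb E\big[m(x)-m(y)\big]+\log\big(1+(2\theta)^d\big).$$

*Proof of the claim.* Condition on a value of $A_{<i}$. This fixes $m(y)$ for all $y\in\Gamma(x)$. For $T\subseteq\Gamma(x)$, put
$$D(T)=\sum_{y\in\Gamma(x)}\Big(\max_{z\in\Gamma(x)}\big(m(z)+\mathbf 1_T(z)\big)-m(y)\Big).$$
By (1), $D(A\cap\Gamma(x))=\sum_{y\in\Gamma(x)}(m(x)-m(y))$.

Let $M$ be the maximum of $m$ on $\Gamma(x)$, and suppose that $t$ points attain it. The other $d-t$ points have $m(y)\le M-1$. There are two cases.

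- **Case 1:** $T$ avoids these $t$ points. The maximum in $D(T)$ is $M$, so $D(T)\ge d-t$. There are $2^{d-t}$ such sets.
- **Case 2:** $T$ contains one of them. The maximum is $M+1$, so $D(T)\ge t+2(d-t)=2d-t$. There are $2^d-2^{d-t}$ such sets.

Therefore
$$\sum_T\theta^{D(T)}\le(2\theta)^{d-t}+(2^d-2^{d-t})\,\theta^{2d-t}=(1-\theta^d)(2\theta)^{d-t}+(2\theta)^d\,\theta^{d-t}.$$
The right side is a nonnegative combination of exponentials in $t$, so it is convex on $[0,d]$. It equals $(2\theta)^d$ at $t=0$ and $1-\theta^d+(2\theta)^d$ at $t=d$. Hence it is at most $1+(2\theta)^d$. Apply Gibbs' inequality with $\phi=(\lambda/N_i)D$, and average over $A_{<i}$. This proves the claim.

Every $y\in L_i$ lies in the same number $e$ of sets $\Gamma(x)$, and $eN_i=dN_{i+1}$. Thus
$$\sum_{x\in L_{i+1}}\sum_{y\in\Gamma(x)}\mathbb E\big[m(x)-m(y)\big]=eN_i(\mu_{i+1}-\mu_i).$$
Apply Shearer's inequality conditionally on $A_{<i}$, and then the claim:
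$$H(A\cap L_i\mid A_{<i})\le\frac1e\sum_{x\in L_{i+1}}H\big(A\cap\Gamma(x)\mid A_{<i}\big)\le\lambda(\mu_{i+1}-\mu_i)+\frac{N_i}{d}\log\big(1+(2\theta)^d\big).$$
Now sum over $i$. By the chain rule, the left sides add up to $H(A)=\log|\mathcal M_k|$. The terms $\lambda(\mu_{i+1}-\mu_i)$ add up to at most $\lambda k$. Since $(2\theta)^d=2^{d_i(1-\lambda/N_i)}$, the lemma follows. ∎

It remains to choose $\lambda$. The following estimate on binomial coefficients is proved in Appendix A.1.

**Lemma 5.** *For $1\le k\le n$ there is a $\lambda$, lying weakly between the $k$-th and the $(k+1)$-st largest of $N_0,\dots,N_n$, such that*
$$R:=\sum_{i=0}^n\frac{N_i}{d_i}\log\left(1+2^{-d_i|1-\lambda/N_i|}\right)=O(W/n).$$
*If $n-k$ is odd, then $R=O(2^{-k/20}\,W/n)$. The implied constants are absolute.*

*Proof of Theorem 2.* The first two inequalities follow from Theorem 1 and [13]. For the third, take $\lambda$ from Lemma 5. Since $\log(1+2^z)=\max\{z,0\}+\log(1+2^{-|z|})$, Lemma 4 gives
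$$\log|\mathcal M_k|\le\lambda k+\sum_{i=0}^n\max\{N_i-\lambda,0\}+R=\Sigma(n,k)+R .$$
Finally, $\log|\mathcal F_k|\le1+\log|\mathcal M_k|$. The additional 1 is absorbed, because $W=\Theta(2^n/\sqrt n)$ implies $1=O(2^{-n/20}W/n)$. ∎

**Alternation after a change of variables:** Theorem 2 also applies to families whose shattered sets we cannot describe. Consider all functions $x\mapsto f(Bx+b)$, where $f\in\mathcal F_k$ and $x\mapsto Bx+b$ is any affine map of $\mathbb F_2^n$. For $k=1$ this family contains the unate functions. It contains $\mathcal F_k$ and has at most $2^{n^2+n}|\mathcal F_k|$ members. So its VC-dimension is also $\Sigma(n,k)+O(W/n)$.

## 5 Application to VC-dimension of $r$-fold Union

Let $\mathcal F^{\cup r}=\{f_1\vee\dots\vee f_r\mid f_i\in\mathcal F\}$. For a family of VC-dimension $d$, the general bound $\mathsf{VC}(\mathcal F^{\cup r})=O(dr\log r)$ [4] is tight [8]. Roy and Sarma [19] showed that $\mathcal F_2^{\cup r}=\mathcal F_{2r}$, and deduced that this family has VC-dimension $\Theta(rW)$ for $r=O(\sqrt n)$. The exact answer for general $k$ depends on the parity of $k$.

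**Theorem 3.** *Let $k\ge1$ and $r\ge2$.*

1. *If $k$ is even, then $\mathcal F_k^{\cup r}=\mathcal F_{rk}$, and its VC-dimension is $\min\{2^n,\ \Sigma(n,rk)+1\}$.*
2. *If $k$ is odd, then $\mathcal F_k^{\cup r}=\neg\mathcal M_{r(k-1)+2}$, and its VC-dimension is $\Sigma(n,\,r(k-1)+2)$.*

*Both statements remain true if the sets $f_i^{-1}(1)$ are required to be pairwise disjoint.*

*Proof.* By Theorem 1 and Proposition 1, it suffices to identify the families. Let $j=\lfloor k/2\rfloor$. Put $K=2jr$ if $k$ is even, and $K=2jr+2$ if $k$ is odd.

Let $f=f_1\vee\dots\vee f_r$ with $f_i\in\mathcal F_k$. Whenever $f$ changes value along a chain, so does some $f_i$. Hence $f\in\mathcal F_{rk}$, as required for even $k$.

For odd $k$, suppose that $f$ has an alternating chain of type 0 with $K+1$ points. This chain begins and ends with a zero of $f$ and contains $jr+1$ ones. Some $f_i$ equals 1 on at least $j+1$ of these ones, and it vanishes at all the zeros. Then $\mathsf{alt}(f_i)\ge2j+2>k$, a contradiction. So $f\in\neg\mathcal M_K$.

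Conversely, let $f$ belong to the stated family. By Lemmas 1 and 2, $f=\mathbf 1_I\circ h$, where $h:\{0,1\}^n\to\{0,\dots,K\}$ is order-preserving and $I$ is the set of odd numbers or the set of even numbers in this range. The first possibility is needed only for even $k$. Call $0$ and $K$ the *ends*, and the other numbers *interior*. Split $I$ into $r$ groups as follows.

- **Case 1:** $k$ is even and $I$ consists of the odd numbers. Then $I$ has $jr$ interior numbers. Put $j$ in each group.
- **Case 2:** $k$ is even and $I$ consists of the even numbers. Then $I$ has both ends and $jr-1$ interior numbers. Give one group both ends and $j-1$ interior numbers, and every other group $j$ interior numbers.
- **Case 3:** $k$ is odd. Then $I$ has both ends and $jr$ interior numbers. Put $j$ interior numbers in each group, and add the two ends to different groups.

Along $0,1,\dots,K$, the indicator of a group changes value twice for each interior member and once for each end. In every case this makes $k$ changes. Composing these indicators with $h$ gives $r$ members of $\mathcal F_k$ with disjoint supports and union $f$. ∎

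Two more families can be identified with some $\mathcal M_k$ or its negation. The proof is in Appendix A.2.

**Proposition 2.**

1. *For every $g:\{0,1\}^r\to\{0,1\}$, the family $\{g(f_1,\dots,f_r)\mid f_i\in\mathcal M\}$ has VC-dimension $\Sigma(n,\mathsf{alt}(g))$.*
2. *The family of functions computed by circuits with AND gates, OR gates, constants and at most $t$ NOT gates has VC-dimension $\Sigma(n,2^{t+1}-1)$.*

## A Appendix

### A.1 Proof of Lemma 5

For $0\le s\le n$ with $s\equiv n\pmod 2$, put $N(s)=\binom{n}{(n+s)/2}$ and $G(s)=N(s)\exp(s^2/(4n))$. If $s+2\le n$, then
$$\frac{N(s+2)}{N(s)}=1-\frac{2(s+1)}{n+s+2}\le\exp\Big(-\frac{s+1}{n}\Big).$$
Hence $G$ is non-increasing. Let $s^*\in\{k-1,k\}$ have the parity of $n$, and choose
$$\lambda=G(s^*)\exp(-k^2/(4n)).$$
Put $s_i=|2i-n|$ and $\delta_i=|k^2-s_i^2|/(4n)$, so that $N_i=N(s_i)$. If $s_i\le k$, then $s_i\le s^*$ by parity. If $s_i\ge k$, then $s_i\ge s^*$. Monotonicity of $G$ therefore gives
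$$N_i\ge\lambda\exp(\delta_i)\ \text{ if } s_i\le k,\qquad N_i\le\lambda\exp(-\delta_i)\ \text{ if } s_i\ge k.\tag{2}$$
At least $k$ indices satisfy $s_i\le k$, and at most $k$ satisfy $s_i<k$. By (2), at least $k$ of the $N_i$ are $\ge\lambda$, and at most $k$ are $>\lambda$. So $\lambda$ lies in the required interval.

We split the sum $R$ into two parts.

**Indices with $d_i<n/3$.** Here $i<n/3$ or $i=n$, and the $i$-th term is at most $N_i$. The binary entropy of $1/3$ is less than $0.92$. So these terms total at most
$$2^{0.92n}+1=O(2^{-n/20}\,W/n).$$

**Indices with $d_i\ge n/3$.** By (2),
$$|1-\lambda/N_i|\ge1-\exp(-\delta_i)\ge\tfrac35\min\{\delta_i,1\}.$$
Since $|k^2-s_i^2|\ge k|k-s_i|$, it follows that
$$d_i\,|1-\lambda/N_i|\ge\min\Big\{\frac{k|k-s_i|}{20},\ \frac n5\Big\}.$$
We also have $N_i/d_i\le3W/n$ and $\log(1+u)\le2u$ for $u\ge0$. So these terms total at most
$$\frac{6W}{n}\Big((n+1)2^{-n/5}+\sum_{i=0}^n2^{-k|k-s_i|/20}\Big).$$
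The first term in the parentheses is $O(2^{-n/20})$. Each value of $|k-s_i|$ occurs for at most four indices, so the sum is at most $4\sum_{j\ge0}2^{-kj/20}=O(1)$. If $n-k$ is odd, the value $0$ does not occur, and the sum is $O(2^{-k/20})$.

Adding the two parts and using $k\le n$ proves both estimates. ∎

### A.2 Proof of Proposition 2

(1) Negating $g$ changes neither its alternation nor the VC-dimension, so assume $g(0^r)=0$. Let $a=\mathsf{alt}(g)$. We show that the family equals $\mathcal M_a$, after which Proposition 1 applies.

By Lemma 2, $g$ is $a$-monotone. If $f_1,\dots,f_r$ are monotone, then $F=(f_1,\dots,f_r)$ is order-preserving. It maps an alternating chain of type 1 for $g\circ F$ to one for $g$ with the same number of points. So $g\circ F\in\mathcal M_a$.

Conversely, take a maximal chain of $\{0,1\}^r$ on which $g$ changes value $a$ times. It contains points $z_0\prec\dots\prec z_a$ with $g(z_j)=j\bmod2$. Given $f\in\mathcal M_a$, write $f=h\bmod 2$ with $h$ order-preserving into $\{0,\dots,a\}$. The coordinates of $F(x)=z_{h(x)}$ are monotone, and $g\circ F=f$.

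(2) Let $\mathsf{dec}(f)$ be the largest number of changes from 1 to 0 along a chain. Markov [14] proved that the least number of NOT gates in a circuit for $f$ is $\lceil\log(\mathsf{dec}(f)+1)\rceil$. So $t$ negations suffice exactly when $\mathsf{dec}(f)<2^t$. This holds exactly when $f$ has no alternating chain of type 1 with $2^{t+1}$ points. The family is therefore $\mathcal M_{2^{t+1}-1}$, and Proposition 1 applies. ∎
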